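# What One Byzantine Client Costs Dimension-Free Zero-Order Optimization with Fresh Shared Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In CyBeR-0 and related methods, $m$ clients report derivatives of their mini-batch losses at a common model, along fresh shared random directions. Without attackers, such protocols can converge at a rate governed by the intrinsic dimension of the loss. We determine how much of this survives $b$ Byzantine clients, for IID batches and an arbitrary federator.

Consider convex Lipschitz losses with a minimizer within distance $D$, gradient noise $\sigma$ and exact directional derivatives. As first the ambient dimension and then the number of rounds grow, the minimax excess loss tends to exactly $\sigma D\sqrt{b/(m(m-b))}$. This holds when $m/b\ge4$ is an integer and the Lipschitz constant is at least $\sigma\sqrt{b/(m(m-b))}$. The attack is statistically undetectable in this limit.

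We also give smooth convex instances in high dimension that take $O(R)$ one-direction rounds without attackers and $\Omega(R^2/\log m)$ with a single attacker. The exponent 2 is tight for finding a small gradient.

## 1 Introduction

Zero-order methods let the clients of a federated system exchange a few scalars per round in place of $d$-dimensional gradients. Neto, Egger, Bakshi and Bitar [1] made this approach Byzantine-resilient. In their algorithm, CyBeR-0, all clients differentiate along the same $k$ random directions, and the federator takes a trimmed mean for each direction. For strongly convex losses and IID data, they prove convergence to an error floor in a number of rounds proportional to $d/k$.

Two improvements suggest themselves. First, the language-model experiments in [1] use far fewer than $d$ directions in total, which the authors attribute to low intrinsic dimension [3]. One would like a guarantee free of $d$. Second, with full gradients and fresh IID batches, a federator that learns from history has no error floor [5, 6]. Up to $\sqrt m$ Byzantine clients then cost only logarithmic factors [5]. One would like the same for scalars.

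We show that these improvements cannot be combined in the communication pattern of CyBeR-0, whatever the federator computes. Let $\sigma^2$ bound the variance of a batch gradient, and put

$$\varepsilon_*=\sigma\sqrt{\frac1{m-b}-\frac1m}.$$

- **An exact floor.** Suppose $b$ divides $m$, $m\ge4b$, and clients send exact directional derivatives. On a nonsmooth convex loss of intrinsic dimension one and slope below $\varepsilon_*$, one attack prevents essentially all expected progress by every federator when $d$ is large (Theorem 4.6). Conversely, with fresh batches, a simple federator reaches excess loss $\varepsilon_*D+o(1)$, uniformly in $d$, on convex Lipschitz losses of fixed intrinsic dimension (Theorem 4.7).
- **A squared cost.** On a smooth convex loss of slope $\varepsilon\le\varepsilon_*/2$, honest clients with fresh batches need $O(R)$ directions, where $R=\sigma^2/(m\varepsilon^2)$. One Byzantine client raises this to $\Omega(R^2/\log m)$ for large $d$, also under small finite differences (Theorem 4.9). For finding a small gradient, this is tight up to powers of $\log m$ when $m\ge6$ (Theorem 4.10).

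It is suggested in [1] that random projections leave the attacker less freedom. They also conceal it. If the gradient points along an unknown unit vector $a$, then $\langle a,z\rangle$ looks like fresh Gaussian noise to the federator. A Byzantine client can use this quantity as its noise, and so push the model in one direction indefinitely.

The lower bounds concern a given batch size, a common query point, and directions drawn after that point is chosen. Larger batches reduce $\sigma$ and hence the floor. Our results show that history cannot substitute for them, although it can with full gradients.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. Logarithms are natural.

**Federated Learning.** A federator and $m$ clients minimize $F(w)=\mathbb E_\gamma f(w;\gamma)$ over $\mathbb R^d$. In round $t$, honest client $i$ holds a batch of IID samples with average loss $F_{i,t}$. With *fresh batches*, a new batch is drawn in every round. With *fixed data*, each client reuses one batch, as in the analysis of [1].

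**Definition 2.1 (Protocol).** Each round $t=1,\dots,T$ has three stages.

1. The federator announces $w^t$, an arbitrary randomized function of all earlier directions and messages.
2. Then $k$ independent directions $z\sim\mathcal N(0,I_d)$ are drawn and revealed to everyone.
3. For each direction, honest client $i$ sends
$$y_i=\begin{cases}\langle\nabla F_{i,t}(w^t),z\rangle,&\mu=0,\\[2pt] \big(F_{i,t}(w^t+\mu z)-F_{i,t}(w^t-\mu z)\big)/(2\mu),&\mu>0.\end{cases}$$

Finally, the federator outputs any $\hat w\in\mathbb R^d$. We write $N=kT$.

Both cases of $\mu$ appear in [1], and we take $\mu=0$ unless stated otherwise. Directions on the sphere are then covered by rescaling. The federator knows who sent each message and has unlimited memory and computation. Its *view* consists of its coins, the directions and the messages.

**Adversarial Model.** Throughout, $1\le b<m/2$.

**Definition 2.2 (Attack Model).** A set of at most $b$ clients is fixed before training. These clients know $F$, the query points and directions so far, and all messages up to and including the current honest ones. They may send arbitrary values.

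## 3 Attack and Defense

Our hard instances are

$$f(w;\gamma)=\phi(\langle a,w\rangle)+\langle\gamma,w\rangle. \tag{1}$$

Here $a$ is an unknown unit vector, and $\phi$ is a known convex function with $|\phi'|\le\varepsilon$ and $\min\phi=0$. The samples are Gaussian, with batch mean distributed as $\mathcal N(0,\sigma^2I_d/d)$.

We describe the attack in an *ideal model*. It has $N$ steps with one direction each, and an honest client sends $\phi'(\langle a,w\rangle)\langle a,z\rangle$ plus independent $\mathcal N(0,s^2)$ noise. Lemma A.1 transfers the attack to the actual protocol, with $s$ close to $\sigma$.

Let $q=\lceil m/b\rceil\ge3$. Partition the clients into groups $\mathcal B_1,\dots,\mathcal B_q$ of size at most $b$. Let $u_1,\dots,u_q\in\mathbb R^{q-1}$ be unit vectors forming a regular simplex, so that $\sum_lu_l=0$. Put

$$\rho=\varepsilon\sqrt{bq(q-1)}/s,\qquad \Gamma=s^2I_m+\varepsilon^2\mathbf 1\mathbf 1^\top .$$

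**Definition 3.1 (Joint Run).** Draw a uniformly random $U\in\mathbb R^{d\times(q-1)}$ with orthonormal columns, and let $a_l=Uu_l$. At a query point $w$, define

$$\psi_l=\phi'(\langle a_l,w\rangle),\qquad \theta_j=\frac{q-1}{q}\sum_{l=1}^q\psi_l\,(u_l-u_j).$$

Let $\Theta\in\mathbb R^{m\times(q-1)}$ have row $\theta_j^\top$ for every client in $\mathcal B_j$. Given the direction $z$, the vector of all $m$ messages is drawn as

$$y\sim\mathcal N\big(\Theta U^\top z,\ \Gamma-\Theta\Theta^\top\big).$$

By Lemma A.2, this covariance is positive definite when $\rho<1$.

**Definition 3.2 (Simplex Attack).** On instance $a$, the Byzantine group $\mathcal B_l$ draws its messages from their conditional law in the joint run. It conditions on $a_l=a$ and on all query points, directions and messages so far, including the current honest messages.

The joint run describes $q$ executions at once. For each $l$, it is close in law to an execution on instance $a_l$ in which only $\mathcal B_l$ misbehaves. All $q$ executions have the same output, and $\sum_l\langle a_l,\hat w\rangle=0$. By convexity, their average loss is at least $\phi(0)$.

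The matching defense checks that all pairs of clients disagree by about the same amount.

**Algorithm 1** (one direction per round)

> **Input:** $T,b,\sigma,D$. Set $\lambda=\varepsilon_*/D$, $\eta=T^{-3/4}/(4\lambda)$ and $\tau=\sigma^2T^{2/3}$.
>
> Start with $w^1=0$, $S=\{1,\dots,m\}$, $n=0$ and all $V_{ij}=0$. For $t=1,\dots,T$:
>
> 1. Collect the messages along $z^t$. Increase $n$ by 1, and increase $V_{ij}$ by $(y_i-y_j)^2$ for $i,j\in S$.
> 2. Let $\nu=\min\{2\sigma^2n,\ \operatorname{median}_{i\in S}\operatorname{median}_{j\in S\setminus\{i\}}V_{ij}\}$.
> 3. If $|V_{ij}-\nu|\le2\tau$ for all distinct $i,j\in S$, *accept*: let $\hat y_t$ be the mean of the messages from $S$.
> 4. Otherwise *reject*: let $\hat y_t=0$. At each of the first $b$ rejections, remove one violating pair from $S$ and reset $n$ and all $V_{ij}$ to 0. After rejection $b+1$, reject all later rounds.
> 5. Set $w^{t+1}=(1-\eta\lambda)w^t-\eta\hat y_tz^t$.
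>
> **Output:** $\hat w=\frac1T\sum_{t\le T}w^t$.

### 3.1 Properties of the Constructions

**Universality.** By Bayes' rule, the simplex attack depends on the federator only through the announced query points. It uses neither the federator's coins nor future directions. We do not claim that it is computationally efficient.

**Communication and Memory.** Algorithm 1 uses one scalar per client on the uplink and one on the downlink. Its update can be performed in place, and the federator stores $O(m^2)$ additional scalars.

## 4 Theoretical Analysis

### 4.1 Preliminaries

**Assumption 4.1 (Intrinsic Dimension).** $F(w)=\Phi(Aw)$ for an unknown $A\in\mathbb R^{r\times d}$ with $AA^\top=I_r$.

**Assumption 4.2 (Noise).** For every $w$, the error $\xi=\nabla F_{i,t}(w)-\nabla F(w)$ satisfies $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le\sigma^2$ and $\mathbb E\|\xi\|^4\le3\sigma^4$.

**Assumption 4.3 (Convexity).** $\Phi$ is convex and $G$-Lipschitz, and has a minimizer $x^*$ with $\|x^*\|\le D$. Where $\Phi$ is not differentiable, $\nabla\Phi$ denotes a fixed subgradient.

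The instances used below satisfy these assumptions with $r=1$ and $G=\varepsilon$. Our baseline is the following standard bound.

**Proposition 4.4 (No Attackers).** Under Assumptions 4.1–4.3, with fresh batches, $k=1$ and no Byzantine clients, zero-order SGD with the mean message achieves

$$\mathbb EF(\hat w)-\min F\le D\sqrt{(r+2)(G^2+\sigma^2/m)/T}.$$

For the lower bounds, put

$$\varepsilon_q=\frac{\sigma}{\sqrt{bq(q-1)}},\qquad R=\frac{\sigma^2}{m\varepsilon^2}.$$

If $b$ divides $m$, then $\varepsilon_q=\varepsilon_*$. In general, $\varepsilon_q\ge\varepsilon_*\sqrt{(m-b)/(m+b)}$.

**Definition 4.5 (Short Run).** With fresh batches, a run is *$c$-short* if $N\le cR\sqrt d$, $k\le cd$ and $T\le e^{cd}$. With fixed data, it is *$c$-short* if $N\le c\sqrt d$.

In both lower bounds, $a$ is uniform on the sphere and the Byzantine set is a uniformly random group $\mathcal B_l$. The loss bounds therefore also hold for the worst $a$ and $l$.

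### 4.2 The Error Floor

**Theorem 4.6 (Lower Bound).** For $\delta\in(0,1/2)$ there is $c=c(m,\delta)>0$ with the following property. Let $0<\varepsilon\le(1-2\delta)\varepsilon_q$, and take $\phi(x)=\varepsilon|x-D|$ in (1), with $\phi'(D)=\varepsilon$. There is one attack such that, for every federator and a $c$-short run:

1. $\mathbb EF(\hat w)-\min F\ge(1-\delta)\,\varepsilon D$;
2. the federator's view is within total variation distance $\delta$ of its view when all clients are honest.

The point $w=0$ already has excess loss $\varepsilon D$. Without attackers, Proposition 4.4 gives $\varepsilon D\sqrt{3(1+R)/T}$ on the same instance. Hence a federator cannot distinguish a successful training process from one that makes essentially no progress on average.

**Theorem 4.7 (Upper Bound).** Let $m\ge4b$, with fresh batches and Assumptions 4.1–4.3. Under every attack, Algorithm 1 satisfies

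$$\mathbb EF(\hat w)-\min F\le\varepsilon_*D+CT^{-1/6},$$

where $C$ depends on $m,r,\sigma,G,D$ but not on $d$.

Appendices A.1 and A.2 contain the proofs. Let $\mathcal M(T,d)$ be the minimax expected excess loss with fresh batches. The infimum is over federators, and the supremum is over attacks and over instances satisfying Assumptions 4.1–4.3.

**Corollary 4.8 (Exact Floor).** If $m/b\ge4$ is an integer and $G\ge\varepsilon_*$, then for all fixed $k,r\ge1$,

$$\lim_{T\to\infty}\liminf_{d\to\infty}\mathcal M(T,d)=\lim_{T\to\infty}\limsup_{d\to\infty}\mathcal M(T,d)=\sigma D\sqrt{\frac{b}{m(m-b)}}.$$

Indeed, a run of fixed length is $c$-short for large $d$, so we may let $\delta\to0$ in Theorem 4.6. For the upper bound, Algorithm 1 ignores all but one direction per round.

Theorem 4.6 also applies to the fixed-data setting of [1]. Suppose each client has $n$ samples with noise covariance $\sigma_0^2I_d$, and let $\alpha=b/m$. Then $\varepsilon_*=\sigma_0\sqrt{\alpha d/((1-\alpha)nm)}$. For $N\le c\sqrt d$, the ambient dimension therefore remains in the error, even at intrinsic dimension one.

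### 4.3 Smooth Losses

Near the minimizer of a smooth loss, the gradient norm decreases, and the federator can measure this through correlations between clients. The measurement costs much more than attack-free training. Consider the Huber function

$$\phi(x)=\begin{cases}\varepsilon(x-D)^2/(2D),&|x-D|\le D,\\ \varepsilon|x-D|-\varepsilon D/2,&\text{otherwise}.\end{cases} \tag{2}$$

It is $(\varepsilon/D)$-smooth, and $\phi(0)=\varepsilon D/2$.

**Theorem 4.9 (Lower Bound).** There is $c=c(m)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_q/2$, and take (2) in (1). Consider a $c$-short run with

$$N\le\frac{R^2}{4\log(6q)},\qquad 0\le\mu\le\frac{c\,\sigma D}{\varepsilon\sqrt N}.$$

There is one attack such that every federator has

$$\mathbb EF(\hat w)-\min F\ge\frac{\varepsilon D}{20},\qquad \mathbb P\big(\|\nabla F(\hat w)\|\ge\varepsilon\big)\ge\frac1{10q}.$$

Without attackers, $O(R)$ rounds with fresh batches bring the expected excess loss below $\varepsilon D/20$.

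**Theorem 4.10 (Upper Bound).** Let $m\ge4b+2$, with fresh batches, $k=1$ and Assumptions 4.1–4.2. Let $\Phi$ be $L$-smooth, not necessarily convex, with $F(0)-\inf F\le\Delta$. For $\varepsilon>0$ and $\delta\in(0,1/2)$, put $R_0=1+\sigma^2/(\lfloor m/(4b+2)\rfloor\varepsilon^2)$. Some federator achieves $\|\nabla F(\hat w)\|<\varepsilon$ with probability at least $1-\delta$, under every attack, in

$$T=O\Big(b\log^2(2b/\delta)\,R_0\Big(\frac{rL\Delta}{\varepsilon^2}+\min\{R_0,\sqrt d\}\Big)\Big)$$

rounds.

Appendices A.3 and A.4 contain the proofs. To compare the bounds, take (2) with $\varepsilon\le\varepsilon_q/2$, $b=1$, $m\ge6$ and $\delta=1/(20m)$. Then $L\Delta=\varepsilon^2/2$ and $R_0\le1+12R$. For $d\ge R^2/c^2$, finding a small gradient takes $R^2$ rounds, up to powers of $\log m$. For fixed $m$, large $d$ and $R\le e^{\sqrt d}$, it takes $\Theta(R\min\{R,\sqrt d\})$ rounds. Thus the factor $\sqrt d$ for fresh batches in Theorem 4.9 is also sharp.

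## 5 Related Work

**Zero-Order Federated Learning.** Egger, Bakshi and Bitar [2] extend CyBeR-0 to general aggregation rules, heterogeneous data and non-convex losses. Both [1] and [2] prove upper bounds. Dimension-free rates without attackers appear in [3, 4], and Proposition 4.4 is an elementary version of them.

**Byzantine Lower Bounds.** Yin et al. [7] and Alistarh, Allen-Zhu and Li [5] prove statistical lower bounds that vanish as the number of samples grows. Karimireddy, He and Jaggi [6] prove a floor for permutation-invariant algorithms and remove it by using history. Shi et al. [8] characterize the floor caused by heterogeneous data. We know of no earlier floor that holds with fresh IID batches against federators that use history.

**Undetectable Attacks.** Baruch, Baruch and Goldberg [9] hide perturbations within the spread of honest gradients. Closer in spirit, Guo et al. [10] attack a Kalman filter while preserving the law of its innovations. Their target is a fixed estimator, whereas the simplex attack must defeat every adaptive federator.

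**Proof Techniques.** Explaining one transcript by several executions goes back to Fischer, Lynch and Merritt [11]. Lemma A.3 uses the standard second-moment method for mixtures. Removing conflicting pairs is the player elimination of [12], and monitoring accumulated statistics follows [5]. Theorem 4.10 combines the generate-and-validate scheme of [13] with inner-product statistics from high-dimensional mean testing [14].

## 6 Conclusion

Fresh random directions allow Byzantine clients to disguise a persistent bias as sampling noise. In the dimension-free regime, this produces an exact floor for convex Lipschitz losses and a squared cost on smooth instances.

The exact constant remains open when $b$ does not divide $m$ or $b>m/4$. For smooth losses, our matching upper bound concerns the gradient norm, and the optimal rate for the excess loss is open. We have not optimized the dependence of $c$ on $m$. Protocols that reuse directions, choose the query point after seeing the direction, or run local epochs lie outside Definition 2.1 and may avoid these limits.

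## A Proofs

### A.1 Proof of Theorem 4.6

We use two published facts.

- A $d\times k$ standard Gaussian matrix has smallest singular value below $\sqrt d-\sqrt k-u$ with probability at most $e^{-u^2/2}$ [15, Theorem II.13].
- For positive definite $W$, $\mathrm{TV}(\mathcal N(0,W),\mathcal N(0,I))\le\frac32\|W-I\|_F$ [16, Theorem 1.1].

**Lemma A.1 (Reduction).** Let $\delta\in(0,1/2)$. Put $s=(1-\delta)\sigma$ for fresh batches and $s=\sigma$ for fixed data. Every ideal attack yields an actual attack, and every actual federator yields an ideal federator that simulates it. On each instance (1), the actual and simulated views differ in total variation by at most

- $Te^{-\delta^2d/8}$ for fresh batches with $k\le\delta^2d/4$;
- $3N\sqrt{m/d}$ for fixed data.

The same holds without attackers. If $\phi$ is $L$-smooth and $\mu>0$, these bounds increase by at most $L\mu\sqrt{mN}/\sigma$.

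*Proof.* For fresh batches, let $Z$ hold the $k$ directions of a round. An honest client's noise has covariance $\sigma^2Z^\top Z/d$. This dominates $s^2I$ except with probability $e^{-\delta^2d/8}$, and we stop both runs at the first exception.

The ideal federator holds its query point for $k$ steps. It adds independent $\mathcal N(0,\sigma^2Z^\top Z/d-s^2I)$ noise to each client's messages and passes the result to the actual federator. The actual attacker samples ideal honest messages from their conditional law given the actual ones. It then runs the ideal attack and adds the same kind of noise to its own messages. The two stopped runs have the same law.

For fixed data, let $Z$ hold all $N$ directions. We may assume $N\le d$. The run is a randomized function of $Z$ and the honest noise terms. Given $Z$, each client's noise vector is independently $\mathcal N(0,\sigma^2Z^\top Z/d)$. Since $\mathbb E\|Z^\top Z/d-I\|_F^2=N(N+1)/d$, replacing the noise by independent $\mathcal N(0,\sigma^2)$ variables costs at most $3N\sqrt{m/d}$.

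Finally, taking $\mu>0$ shifts each honest message by at most $L\mu\langle a,z\rangle^2/2$. After the stopping or replacement above, the noise is independent across rounds given the directions, with covariance at least $s^2I$. The chain rule bounds the resulting KL divergence by $3mNL^2\mu^2/(8s^2)$. Pinsker's inequality and $s\ge\sigma/2$ finish the proof. $\square$

We now work in the ideal model and fix the federator's coins. All bounds are uniform in those coins.

**Lemma A.2 (Simplex).** We have $\langle\theta_j,u_l\rangle=\psi_l$ for $j\ne l$, and $\|\Theta\|\le\rho s$.

*Proof.* Distinct simplex vectors have inner product $-1/(q-1)$. So for $l\ne j$, the product $\langle u_{l'}-u_j,u_l\rangle$ equals $q/(q-1)$ if $l'=l$ and 0 otherwise. This proves the first claim.

For a unit vector $v\in\mathbb R^{q-1}$, put $x_l=\langle u_l,v\rangle$. Then $x\perp\mathbf 1$ and $\|x\|^2=q/(q-1)$. Also

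$$\langle\theta_j,v\rangle=\tfrac{q-1}q\big(\langle\psi,x\rangle-\langle\psi,\mathbf 1\rangle x_j\big).$$

By Bessel's inequality for the orthogonal vectors $x$ and $\mathbf 1$,

$$\sum_j\big(\langle\psi,x\rangle-\langle\psi,\mathbf 1\rangle x_j\big)^2=q\langle\psi,x\rangle^2+\langle\psi,\mathbf 1\rangle^2\|x\|^2\le q\|\psi\|^2\|x\|^2.$$

Each $\theta_j$ occurs in at most $b$ rows. Hence $\|\Theta v\|^2\le b(q-1)\|\psi\|^2\le bq(q-1)\varepsilon^2$. $\square$

For $K\in\mathbb R^{h\times d}$ with $h\le m$ and $\|K\|<1$, let $\mathsf G_K$ be the centered Gaussian law of $(z,n)\in\mathbb R^d\times\mathbb R^h$ with standard marginals and $\mathbb E\,nz^\top=K$. If $\|K\|\le\rho\le1-\delta$, then

$$\mathrm{KL}(\mathsf G_K\|\mathsf G_0)=-\tfrac12\log\det(I-KK^\top)\le m\rho^2/\delta. \tag{3}$$

The next lemma gains a factor $1/d$ when the row space of $K$ is hidden. In this subsection, $C$ denotes constants depending only on $m$ and $\delta$.

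**Lemma A.3 (Hidden Subspace).** Let $\Pi=\Pi(U)$ be an orthogonal projector of fixed rank $j\le m$. Suppose that, for $U\sim\pi_0$, its range is uniformly distributed inside a fixed subspace of $\mathbb R^d$ of dimension $d'\ge d/2$. Let $K=K(U)$ satisfy $K=K\Pi$ and $\|K\|\le\rho\le1-\delta$. Then for every law $\pi$ of $U$,

$$\mathrm{KL}\big(\mathbb E_\pi\mathsf G_K\,\big\|\,\mathsf G_0\big)\le\frac{C\rho^2}{d}\big(1+\mathrm{KL}(\pi\|\pi_0)\big).$$

*Proof.* Let $\Lambda$ and $\Lambda'$ be the covariances of $\mathsf G_K$ and $\mathsf G_{K'}$. Both lie strictly between $0$ and $2I$, so Gaussian integration gives

$$\int\frac{d\mathsf G_K}{d\mathsf G_0}\frac{d\mathsf G_{K'}}{d\mathsf G_0}\,d\mathsf G_0=\det(\Lambda+\Lambda'-\Lambda\Lambda')^{-1/2}=\det(I-KK'^\top)^{-1}.$$

The last step holds because $\Lambda+\Lambda'-\Lambda\Lambda'$ is block diagonal, with blocks $I-K^\top K'$ and $I-KK'^\top$.

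On the compact convex set of $h\times h$ matrices with $\|X\|\le1-\delta$, Taylor's theorem gives $\det(I-X)^{-1}\le1+\operatorname{tr}X+C\|X\|_F^2$. Take independent $U,U'\sim\pi$. Bounding KL by the $\chi^2$-divergence,

$$\mathrm{KL}(\mathbb E_\pi\mathsf G_K\|\mathsf G_0)\le\|\mathbb E_\pi K\|_F^2+C\,\mathbb E\|KK'^\top\|_F^2.$$

Let $\bar\Pi=\mathbb E_\pi\Pi$. Since $(\mathbb EK)^\top(\mathbb EK)\preceq\mathbb EK^\top K\preceq\rho^2\bar\Pi$, the first term is at most $m\rho^2\|\bar\Pi\|$. For the second,

$$\mathbb E\|KK'^\top\|_F^2\le\rho^4\,\mathbb E\|\Pi\Pi'\|_F^2=\rho^4\operatorname{tr}\bar\Pi^2\le m\rho^2\|\bar\Pi\|.$$

It remains to bound $\|\bar\Pi\|$. Fix a unit vector $v$ in the given subspace. Under $\pi_0$, the product of $\|\Pi v\|^2$ and an independent $\chi^2_{d'}$ variable has law $\chi^2_j$. Jensen's inequality gives $\mathbb E_{\pi_0}\exp(d'\|\Pi v\|^2/4)\le2^{j/2}$. By the Donsker–Varadhan inequality,

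$$\tfrac{d'}4\,v^\top\bar\Pi v\le\mathrm{KL}(\pi\|\pi_0)+\tfrac j2\log2.\qquad\square$$

Let $\mathcal T_t$ denote the directions and messages of the first $t$ steps. For each $l$, write $\mathcal H$ for the complement of $\mathcal B_l$, and define three laws of $(a,\mathcal T_N)$.

- $\mathsf M_l$ is the law of $(a_l,\mathcal T_N)$ in the joint run.
- $\mathsf P_l$ is the law for uniform $a$, honest clients $\mathcal H$, and the simplex attack by $\mathcal B_l$.
- $\mathsf Q_l$ is defined like $\mathsf P_l$, except that the honest noise vector at query point $w$ has covariance
$$\Sigma=s^2I+\big(\varepsilon^2-\phi'(\langle a,w\rangle)^2\big)\mathbf 1\mathbf 1^\top .$$

**Lemma A.4 (Each Execution Is Plausible).** If $\rho\le1-\delta$ and $d\ge m$, then

$$\mathrm{KL}(\mathsf M_l\|\mathsf Q_l)\le C\,\frac{N\rho^2(1+N\rho^2)}{d}. \tag{4}$$

*Proof.* Condition on $U$ and the past in the joint run. Then $y$ has covariance $\Gamma$, and $(z,\Gamma^{-1/2}y)$ has law $\mathsf G_K$ with $K=\Gamma^{-1/2}\Theta U^\top$. Lemma A.2 gives $\|K\|\le\rho$.

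Let $\mathsf N$ be the law under which the pairs $(z,y)$ are IID from $\mathcal N(0,I)\otimes\mathcal N(0,\Gamma)$. Since $a_l$ is a function of $U$, the chain rule and (3) bound the mutual information by

$$I(U;\mathcal T_t\mid a_l)\le I(U;\mathcal T_t)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathcal T_t\mid U)\,\big\|\,\mathsf N\big)\le Nm\rho^2/\delta. \tag{5}$$

Now write $a=a_l$, and let $\Theta_{\mathcal H}$ consist of the rows in $\mathcal H$. By Lemma A.2, $\Theta_{\mathcal H}u_l=\psi_l\mathbf 1$. Therefore

$$\Theta_{\mathcal H}U^\top=\psi_l\mathbf 1a^\top+J,\qquad J=\Theta_{\mathcal H}(I-u_lu_l^\top)U^\top,$$

and $JJ^\top=\Theta_{\mathcal H}\Theta_{\mathcal H}^\top-\psi_l^2\mathbf 1\mathbf 1^\top$. Given $U$ and the past, the residual $y_{\mathcal H}-\psi_l\langle a,z\rangle\mathbf 1$ has cross-covariance $J$ with $z$. Its own covariance is

$$JJ^\top+s^2I+\varepsilon^2\mathbf 1\mathbf 1^\top-\Theta_{\mathcal H}\Theta_{\mathcal H}^\top=\Sigma.$$

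Both $\psi_l$ and $\Sigma$ are determined by $a$ and the past. Put

$$n=\Sigma^{-1/2}\big(y_{\mathcal H}-\psi_l\langle a,z\rangle\mathbf 1\big).$$

Given $a$ and the past, the pair $(z,n)$ has law $\mathsf G_0$ under $\mathsf Q_l$. Under $\mathsf M_l$ it has law $\mathbb E_\pi\mathsf G_K$, where $K=\Sigma^{-1/2}J$ and $\pi$ is the posterior of $U$.

We have $\|K\|\le\rho$ because $\Sigma\succeq s^2I$. Also $K=K\Pi$ for $\Pi=U(I-u_lu_l^\top)U^\top$. Under $\pi_0=\mathrm{law}(U\mid a)$, the range of $\Pi$ is uniform in $a^\perp$. So Lemma A.3 applies, and $\mathbb E\,\mathrm{KL}(\pi\|\pi_0)$ is bounded by (5).

By Definition 3.2, the Byzantine messages have the same conditional law under $\mathsf M_l$ and $\mathsf Q_l$. They contribute nothing to the chain rule, and summing over the $N$ steps gives (4). $\square$

*Proof of Theorem 4.6.* Since $s\ge(1-\delta)\sigma$, we have $\rho\le(1-2\delta)/(1-\delta)\le1-\delta$ and $\rho^2\le C/R$. Also $R\ge1$. In a $c$-short run, it follows that $N\rho^2\le Cc$ and $d\ge1/c$. Hence (4) and the errors in Lemma A.1 tend to zero uniformly as $c\to0$. Since $|\phi'|=\varepsilon$ everywhere, $\mathsf Q_l=\mathsf P_l$.

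For part 1, define

$$Y(a,\hat w)=\min\Big\{1,\ \frac{\phi(\langle a,\hat w\rangle)}{q\,\phi(0)}\Big\}. \tag{6}$$

In the joint run $\sum_la_l=0$, so convexity gives $\sum_l\phi(\langle a_l,\hat w\rangle)\ge q\phi(0)$. As $\phi\ge0$, this implies $\sum_lY(a_l,\hat w)\ge1$. Thus $\mathbb E_{\mathsf M_l}Y$, averaged over $l$, is at least $1/q$.

By Lemmas A.1 and A.4 and Pinsker's inequality, the actual run has $\mathbb EY\ge(1-\delta)/q$ for small $c$. Therefore $\mathbb EF(\hat w)\ge q\phi(0)\,\mathbb EY\ge(1-\delta)\varepsilon D$.

For part 2, we compare both views with $\mathsf N$. In the joint run, apply Lemma A.3 at each step with $\Pi=UU^\top$, $K=\Gamma^{-1/2}\Theta U^\top$, and $\pi$ the posterior given the past alone. Together with (5), this bounds the divergence of $\mathcal T_N$ from $\mathsf N$ by the right side of (4).

In an all-honest ideal run, $y$ also has covariance $\Gamma$. The same argument applies with hidden variable $a$, $\Pi=aa^\top$ and $K=\phi'(\langle a,w\rangle)\Gamma^{-1/2}\mathbf 1a^\top$, because $\|K\|^2\le m\varepsilon^2/s^2\le\rho^2$. Pinsker's inequality, Lemmas A.1 and A.4, and the triangle inequality complete the proof. $\square$

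### A.2 Proofs of Proposition 4.4 and Theorem 4.7

Write $\zeta_t=Az^t$ and $x_t=Aw^t-x^*$. For a fixed vector $v$,

$$\mathbb E\,\langle v,z\rangle Az=Av,\qquad \mathbb E\,\langle v,z\rangle^2\|Az\|^2=r\|v\|^2+2\|Av\|^2\le(r+2)\|v\|^2. \tag{7}$$

Without attackers, the mean message times $\zeta_t$ is thus an unbiased subgradient of $\Phi$. Its second moment is at most $M^2=(r+2)(G^2+\sigma^2/m)$. Starting from 0, the averaged SGD iterate has expected excess loss at most $D^2/(2\eta T)+\eta M^2/2$. Taking $\eta=D/(M\sqrt T)$ proves Proposition 4.4.

For Algorithm 1, let $\mathcal H$ be the honest set and $S_t$ the active set at the start of round $t$. We always have $|S_t\cap\mathcal H|\ge m-3b\ge1$. Let $\bar y_t$ be the mean message of $S_t\cap\mathcal H$, and put $e_t=\hat y_t-\bar y_t$. Implied constants below do not depend on $d$ or $T$. By Assumptions 4.2 and 4.3, $\mathbb E\bar y_t^4=O(1)$.

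**Lemma A.5.** $\mathbb E\sum_te_t^2\le T\varepsilon_*^2+O(T^{5/6})$ and $\mathbb E\big(\sum_te_t^2\big)^2=O(T^2)$.

*Proof.* Consider a maximal stretch of $n$ accepted rounds with active set $S$. Let $\omega$ be the uniform probability vector on $S$ minus the uniform probability vector on $S\cap\mathcal H$. Then $e_t=\sum_i\omega_iy_i$, with

$$\sum_i\omega_i=0,\qquad\|\omega\|_1\le2,\qquad\|\omega\|^2=\frac1{|S\cap\mathcal H|}-\frac1{|S|}.$$

The test was passed in the last round of the stretch, so

$$\sum_{t\text{ in the stretch}}e_t^2=-\frac12\sum_{i\ne j}\omega_i\omega_jV_{ij}\le\frac\nu2\|\omega\|^2+4\tau\le n\sigma^2\|\omega\|^2+4\tau. \tag{8}$$

There are at most $b+1$ stretches, and $e_t=-\bar y_t$ in rejected rounds. Hence

$$\sum_te_t^2\le T\sigma^2+4(b+1)\tau+\sum_t\bar y_t^2,$$

which gives the second claim.

Let $v_t\le\sigma^2$ be the value of $\mathbb E\|\xi\|^2$ at $w^t$. For distinct honest $i,j$, the variables $(y_i-y_j)^2-2v_t$ are martingale differences with variance $O(\sigma^4)$. Let $\mathcal E$ be the event that all their partial sums have absolute value at most $\tau/2$. Kolmogorov's inequality gives $\mathbb P(\mathcal E^c)=O(T^{-1/3})$.

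We claim that on $\mathcal E$ every violating pair contains a Byzantine client. Suppose this holds for the first $\ell$ removals. Then $|S|=m-2\ell$, with at most $b-\ell$ Byzantine members and at least $m-b-\ell\ge b-\ell+2$ honest ones.

Every honest pair has $V_{ij}$ within $\tau$ of $V=2\sum v_t$, where the sum runs from the last reset. Honest clients form a strict majority in the outer median and in the inner median of each honest client. Since also $V\le2\sigma^2n$, we get $|\nu-V|\le\tau$. So no honest pair violates the test, which proves the claim.

On $\mathcal E$ there are therefore at most $b$ rejections, and

$$\|\omega\|^2\le\frac{b-\ell}{(m-2\ell)(m-b-\ell)}\le\frac b{m(m-b)}.$$

The last inequality follows from $\frac2m+\frac1{m-b}\le\frac1b$, which holds for $m\ge4b$. By (8), on $\mathcal E$,

$$\sum_te_t^2\le T\varepsilon_*^2+4(b+1)\tau+b\max_t\bar y_t^2.$$

The last term has expectation $O(\sqrt T)$. By Cauchy–Schwarz and the second claim, $\mathcal E^c$ contributes $O(T^{5/6})$. $\square$

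*Proof of Theorem 4.7.* The update gives

$$x_{t+1}=x_t-\eta\,(\hat y_t\zeta_t+\lambda x_t+\lambda x^*).$$

Put $\varrho_t^2=\mathbb E\|x_t\|^2$, $\beta_t^2=\mathbb Ee_t^2$ and $g_t=\mathbb EF(w^t)-\min F$. Both $S_t$ and $x_t$ are determined before round $t$. By (7), convexity and Cauchy–Schwarz,

$$\mathbb E\,\bar y_t\langle\zeta_t,x_t\rangle\ge g_t,\qquad\big|\mathbb E\,e_t\langle\zeta_t,x_t\rangle\big|\le\beta_t\varrho_t.$$

Expanding $\|x_{t+1}\|^2$ yields

$$g_t\le\frac{\varrho_t^2-\varrho_{t+1}^2}{2\eta}+\Big[(\beta_t+\lambda D)\varrho_t-\lambda(1-2\eta\lambda)\varrho_t^2\Big]+\eta\,\mathbb E\hat y_t^2\|\zeta_t\|^2+2\eta\lambda^2D^2.$$

The bracket is at most $(\beta_t+\varepsilon_*)^2/(4\lambda(1-2\eta\lambda))$. By Lemma A.5, its average over $t$ is at most $\varepsilon_*^2/\lambda+O(T^{-1/6})$, and $\varepsilon_*^2/\lambda=\varepsilon_*D$. The same lemma gives

$$\mathbb E\sum_t\hat y_t^2\|\zeta_t\|^2\le\Big(\mathbb E\big(\textstyle\sum_t\hat y_t^2\big)^2\cdot\sum_t\mathbb E\|\zeta_t\|^4\Big)^{1/2}=O(T^{3/2}).$$

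The other terms therefore average to $O(1/(\eta T)+\eta\sqrt T)=O(T^{-1/4})$. Jensen's inequality for $\hat w$ finishes the proof. $\square$

### A.3 Proof of Theorem 4.9

Use Lemmas A.1–A.4 with $\delta=1/4$, so that $\rho\le2/3$. Let $Y$ be either the function (6) or the indicator of $\langle a,\hat w\rangle\le0$. In both cases, $0\le Y\le1$ and $\sum_lY(a_l,\hat w)\ge1$ in the joint run.

Let $\mathsf Q$ and $\mathsf P$ be the laws $\mathsf Q_l$ and $\mathsf P_l$ taken jointly with a uniform $l$. As before, Lemma A.4 gives $\mathbb E_{\mathsf Q}Y\ge1/(2q)$ for small $c$.

At each step, $\mathsf Q$ and $\mathsf P$ differ only in the variance of the honest noise along $\mathbf 1$. The variance ratio is $1+\kappa$, where

$$0\le\kappa\le\bar\kappa:=\frac{m\varepsilon^2}{s^2}\le\min\Big\{\frac2R,\ \frac{\rho^2}{q-1}\Big\}.$$

Take $p=1+\log(2q)\le\log(6q)$. Since $\log(2q)\le q-1$, we have $(p-1)\bar\kappa\le1/2$. Under $\mathsf P$, the conditional $p$-th moment of the one-step likelihood ratio is

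$$(1+\kappa)^{-(p-1)/2}\big(1-(p-1)\kappa\big)^{-1/2}\le\exp\big(p(p-1)\bar\kappa^2/2\big).$$

Here we used $\log(1+x)\ge x-x^2/2$ and $-\log(1-x)\le x+x^2$ on $[0,1/2]$. Iterating over the steps,

$$\mathbb E_{\mathsf P}(d\mathsf Q/d\mathsf P)^p\le\exp\big(Np(p-1)\bar\kappa^2/2\big).$$

The hypothesis on $N$ gives $Np\bar\kappa^2\le1$. By Hölder's inequality and $0\le Y\le1$,

$$\mathbb E_{\mathsf P}Y\ge(\mathbb E_{\mathsf Q}Y)^{p/(p-1)}e^{-Np\bar\kappa^2/2}\ge\frac1{2e^{3/2}q}\ge\frac1{9q}.$$

For small $c$, the error in Lemma A.1, including the term for $\mu$, is at most $1/(90q)$. Thus $\mathbb EY\ge1/(10q)$ in the actual run.

The first choice of $Y$ gives $\mathbb EF(\hat w)\ge\phi(0)/10=\varepsilon D/20$. The second gives the gradient bound, because $|\phi'(x)|=\varepsilon$ for $x\le0$. $\square$

### A.4 Proof of Theorem 4.10

Form $4b+2$ disjoint groups of $\lfloor m/(4b+2)\rfloor$ clients. At a point $w$, write $g=\nabla F(w)$ and $Q=\|g\|^2+\varepsilon^2$. The mean message of an all-honest group is $y=\langle v,z\rangle$, where $\mathbb Ev=g$ and $\mathbb E\|v\|^2\le R_0Q$.

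**Candidates.** Starting from 0, run $w\leftarrow w-\eta yz$ using one group, with $\eta=1/(50(r+2)LR_0)$. If the group is honest, smoothness and (7) show that each step lowers $F$ in expectation by at least $\eta\|g\|^2-\eta Q/100$.

Over $1+\lceil100\Delta/(\eta\varepsilon^2)\rceil$ steps, a uniformly chosen iterate therefore has $\mathbb E\|g\|^2\le\varepsilon^2/49$. It satisfies $\|g\|^2\le\varepsilon^2/8$ with probability at least $1/2$.

Do this $\lceil\log_2(2/\delta)\rceil$ times for each of $b+1$ groups. One of these groups is honest. So, with probability at least $1-\delta/2$, some candidate has $\|g\|^2\le\varepsilon^2/8$.

**Validation.** Fix a candidate and a pair of honest groups, with mean messages $y$ and $y'$. There are two unbiased estimators of $\|g\|^2$.

- The average of $yy'$ over $n$ rounds has variance at most $3R_0^2Q^2/n$.
- Average the vectors $yz$ over each of two disjoint blocks of $n$ rounds, and take the inner product of the two averages. Each average has mean $g$ and covariance at most $\kappa I$, where $\kappa=3R_0Q/n$. The inner product has variance at most $2\kappa\|g\|^2+d\kappa^2$.

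Use the first estimator if $R_0\le\sqrt d$ and the second otherwise. By Chebyshev's inequality, $n=O(R_0\min\{R_0,\sqrt d\})$ rounds give error at most $Q/10$ with probability at least $3/4$.

Arrange the groups into $2b+1$ pairs, all evaluated in parallel. For each pair, take the median of $O(\log(2b/\delta))$ repetitions, and then take the median over pairs. At most $b$ pairs contain a Byzantine client. By a union bound, every candidate's estimate has error at most $Q/10$ with probability at least $1-\delta/2$.

A candidate with $\|g\|^2\le\varepsilon^2/8$ then has an estimate below $\varepsilon^2/4$. A candidate with $\|g\|\ge\varepsilon$ has an estimate of at least $4\varepsilon^2/5$. The candidate with the smallest estimate therefore satisfies $\|g\|<\varepsilon$. Summing the rounds over the $O(b\log(2/\delta))$ candidates gives the stated bound. $\square$
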